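\documentclass[onecolumn,a4paper]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{On the Universal Shape of the Log-Likelihood Ratio of Good Binary-Input Synthetic Channels with Finite Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be a binary-input channel whose log-likelihood ratio (LLR) has finite moments of all orders, such as a finite channel with positive transition probabilities or the Gaussian channel. Let $(W_n)_{n\geq0}$ be its polarization process. We prove that, almost surely on the event that $W_n$ tends to the perfect channel, the standardized law of the LLR of $W_n$ approaches an explicit law that depends on the polarization signs but not on $W$. The error decays exponentially in $n$. These explicit laws converge in distribution to a random law that is almost surely not Gaussian. On the same event, the variance of the LLR is its mean raised to the power $\kappa+o(1)$, where $\kappa\in[\log_2\frac43,1)$ is a universal constant. The Gaussian approximation used in code design assumes the power $1$. The same laws and exponent describe directed polymers on the hierarchical lattice whose layers are chosen by fair coin tosses, at every positive temperature and for all non-constant weights with finite moments of all orders.
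\end{abstract}

\section{Introduction}

Ar{\i}kan's polar codes \cite{Arikan} turn $2^n$ uses of a binary-input channel $W$ into $2^n$ synthetic channels, nearly all of which are very reliable or very noisy. Following a random branch of the construction gives a channel-valued process $(W_n)_{n\geq0}$. Nasser \cite{Nasser} proved that the channels themselves converge: the Blackwell measure of $W_n$ almost surely has a weak-$\ast$ limit. For binary inputs, the limit is the perfect channel or the useless one.

This limit does not say what a good synthetic channel looks like before it becomes perfect. Finer asymptotics are known for single parameters, notably the Bhattacharyya parameter \cite{ArikanTelatar,HMTU}. The full law of the log-likelihood ratio (LLR) can be computed for each $n$ by density evolution \cite{MoriTanaka}, and transform methods for it are developed in \cite{Xu}. In practice this law is usually replaced by a Gaussian whose variance is twice its mean \cite{Chung,Trifonov,Kann}. The accuracy of that approximation at large block lengths is examined in \cite{Dai}.

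In this paper, we determine what is seen when the Blackwell measure of a good channel is magnified to the scale of its own fluctuations. For a word $s$ of signs, define a law $\Gamma^s$ as follows. Start from a Gaussian variable. Take the sum of two independent copies for each $+$, and the minimum of two independent copies for each $-$. Finally, normalize the mean to $0$ and the variance to $1$. Suppose that the LLR of $W$ has finite moments of all orders. Theorem \ref{theMain} shows that along almost every branch that leads to the perfect channel:
\begin{itemize}
\item The standardized LLR of $W^s$ has asymptotically the law $\Gamma^s$. Only a location and a scale remember $W$.
\item The variance of the LLR is its mean to the power $\kappa+o(1)$, where $\kappa\in[\log_2\frac43,1)$ does not depend on $W$.
\end{itemize}
For a long random word, $\Gamma^s$ converges in distribution to a random non-Gaussian law. Thus both assumptions of the Gaussian approximation fail asymptotically, even for the Gaussian channel, but they have a replacement that is just as independent of the channel.

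The LLR recursion is close to the recursion for the free energy of a directed polymer on a hierarchical lattice. Non-Gaussian fluctuations with a universal exponent were predicted for such polymers by Derrida and Griffiths \cite{DG} and by Cook and Derrida \cite{CD}. Rigorous work includes variance bounds and the phase diagram \cite{LM}, limit laws when the disorder is made weaker as the lattice grows \cite{ACK}, and Gaussian limits for recursions of averaging type \cite{WW}. Theorem \ref{thePolymer} proves universality at fixed temperature when the layers of the lattice are chosen at random.

As in the renormalization proof of the central limit theorem \cite{Sinai}, we study the stability of a reference trajectory. Its laws are log-concave, so a theorem of Efron \cite{Efron} prevents Lipschitz perturbations from growing. The laws of actual LLRs need not be log-concave or even have a density. We therefore extend the stability to rough perturbations, and then show that the process almost surely enters the stable region.

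Section \ref{secPrelim} collects the tools. Section \ref{secMinSum} studies the reference process and its linearization. Section \ref{secConv} proves the convergence.

\section{Preliminaries}
\label{secPrelim}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. A prime on a random variable denotes an independent copy. The variable $\zeta$ is standard Gaussian, with law $\Gamma$ and distribution function $\Phi$. The signs $(B_n)$ are independent and uniform in $\{-,+\}$.

We use Rosenthal's inequalities \cite{Rosenthal}. For $k$ i.i.d.\ variables and $p\geq2$, they bound the $L^p$ norm of the sum by $C_p(k^{1/p}\|X\|_p+k\|X\|_1)$ in general, and by $C_p(k^{1/p}\|X\|_p+k^{1/2}\|X\|_2)$ if $\E X=0$.

\subsection{Log-Likelihood Ratios}

Send a uniform bit $U$ through $W$ and let $Y$ be the output. The \emph{LLR} of $W$ is
$$L=\ln\frac{\Prob_{U|Y}(U|Y)}{\Prob_{U|Y}(1-U|Y)}.$$
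Its law is determined by the Blackwell measure of $W$. We do not assume that $W$ is symmetric, but we always assume that $L$ has finite moments of all orders. Then $\E e^{-L}=1$, and the Bhattacharyya parameter is $Z(W)=\E e^{-L/2}$.

The LLRs of the synthetic channels $W^+$ and $W^-$ are distributed as $L+L'$ and $L\boxplus L'$, where
\begin{equation}
\label{eqBox}
x\boxplus y=x\oplus y+\ln(1+e^{-x-y}),\qquad x\oplus y=-\ln(e^{-x}+e^{-y}).
\end{equation}
Let $W_n=W^{(B_1,\ldots,B_n)}$ and let $L_n$ be its LLR. Means and variances of $L_n$ are always taken with the signs held fixed. The event $\cG$ that $W_n$ tends to the perfect channel is $\{Z(W_n)\to0\}$. Its probability is the symmetric capacity $I(W)$, in bits \cite{Arikan}. The next lemma is a form of the result of \cite{ArikanTelatar}.

\begin{lemma}
\label{lemMean}
Almost surely on $\cG$, both $-\log_2Z(W_n)$ and $\E L_n$ are $2^{n/2+o(n)}$.
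\end{lemma}
\begin{proof}
Since $Z(W^+)=Z(W)^2$ and $Z(W^-)\leq2Z(W)$, the quantity $-\log_2Z(W_n)$ doubles at a $+$ step and loses at most $1$ at a $-$ step. On $\cG$ this loss is a factor $1-o(1)$, so the law of large numbers gives the lower bound. By Jensen's inequality, $-2\ln Z(W_n)\leq\E L_n\leq\E|L_n|$. The last quantity at most doubles at a $+$ step, and it does not increase at a $-$ step because $|x\boxplus y|\leq|x|$.
\end{proof}

\subsection{Shapes}

For a law $\mu$ on $\R$, let $F_\mu$ be its distribution function and $\sigma(\mu)$ its standard deviation. Its \emph{shape} $\mu^*$ is the law of $(X-\E X)/\sigma(\mu)$, where $X\sim\mu$. Put
$$\|D\|=\int_\R|D(x)|(1+|x|)^{10}dx,\qquad d(\mu,\nu)=\|F_\mu-F_\nu\|.$$
The metric $d$ controls the first eleven moments. If $\nu$ has a density bounded by $1$, then $\sup|F_\mu-F_\nu|^2\leq2d(\mu,\nu)$.

\subsection{Log-Concave Laws}

We need the following standard facts \cite{SW,LV,Bobkov}. Convolution preserves log-concavity. If $f$ is a log-concave density with distribution function $F$, then $1-F$ is log-concave and $f\circ F^{-1}$ is concave. If moreover the mean is $0$ and the variance is $1$, then $f\leq1$ and $f(x)\leq Ce^{-c|x|}$. Unimodality and the concavity of $f\circ F^{-1}$ then give
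\begin{equation}
\label{eqLC}
\int|df|\leq2,\qquad\int(1+|x|)^{12}|df|\leq C,\qquad f\geq c\min(F,1-F),\qquad|(\ln f)'|\leq\frac1{\min(F,1-F)}.
\end{equation}

We also use three classical theorems.
\begin{itemize}
\item If $X$ has a log-concave density and $v$ is nondecreasing, then $\E[v(X)\mid X+X'=y]$ is nondecreasing in $y$ (Efron \cite{Efron}).
\item If $h:\R^2\to\R$ is concave, then $t\mapsto\Phi^{-1}(\Prob[h(\zeta,\zeta')\geq t])$ is concave (Ehrhard's inequality for convex sets \cite{Ehrhard83}).
\item If $h:\R^2\to\R$ is Lipschitz, and $g$ is the nondecreasing function for which $g(\zeta)$ has the law of $h(\zeta,\zeta')$, then $g$ is Lipschitz and (Ehrhard \cite{Ehrhard84})
\begin{equation}
\label{eqPS}
\E\,g'(\zeta)^p\leq\E|\nabla h(\zeta,\zeta')|^p\qquad\text{for all }p\geq1.
\end{equation}
\end{itemize}

\begin{definition}
Let $\cC$ be the set of laws $\nu$ with mean $0$, variance $1$ and a log-concave density, for which $g_\nu=F_\nu^{-1}\circ\Phi$ is concave.
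\end{definition}

We have $\Gamma\in\cC$. The tails in $\cC$ are uniformly exponential and the defining conditions pass to weak limits, so $(\cC,d)$ is compact.

\subsection{Total Variation at Low Frequencies}

To compare a discrete law with a density, we ignore high frequencies, as in Esseen's smoothing method. For a finite signed measure $\rho$ and $\Omega>0$, let $[\rho]_\Omega$ be the infimum of $\|e\|_\TV$ over the finite signed measures $e$ whose Fourier transform agrees with that of $\rho$ on $[-\Omega,\Omega]$. This is a seminorm, and $[\rho*\rho]_\Omega\leq[\rho]_\Omega^2$.

\begin{lemma}
\label{lemSemi}
Let $D(x)=\rho((-\infty,x])$, let $J$ be an interval, and let $h:\R\to[0,1]$ be $1$-Lipschitz. Then
\begin{align}
[\rho]_\Omega&\leq C\Omega\|D\|,\label{eqS1}\\
\int_J|D|&\leq|J|\,[\rho]_\Omega+C\|\rho\|_\TV/\Omega,\label{eqS2}\\
[h\rho]_{0.99\Omega}&\leq[\rho]_\Omega+C\|\rho\|_\TV/\Omega.\label{eqS3}
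\end{align}
\end{lemma}
\begin{proof}
For a Schwartz function $k$, write $k_\Omega(x)=\Omega k(\Omega x)$. For \eqref{eqS1}, choose $\hat k=1$ on $[-1,1]$ and take $e=\rho*k_\Omega=D*k_\Omega'$.

Now choose a probability density $k$ with $\hat k$ supported in $[-1,1]$, and let $e$ be any measure allowed in the definition of $[\rho]_\Omega$. Then $\rho*k_\Omega=e*k_\Omega$, so $|D*k_\Omega|\leq\|e\|_\TV$. Also $\int|D-D*k_\Omega|\leq C\|\rho\|_\TV/\Omega$. This proves \eqref{eqS2}.

Finally, $\tilde h=h*k_{\Omega/100}$ takes values in $[0,1]$ and is within $C/\Omega$ of $h$. It is a superposition of translates of $k_{\Omega/100}$, so the transform of $\tilde h(\rho-e)$ vanishes on $[-0.99\Omega,0.99\Omega]$. The measure $\tilde he+(h-\tilde h)\rho$ therefore proves \eqref{eqS3}.
\end{proof}

\section{The Min-Sum Process}
\label{secMinSum}

\subsection{The Reference Laws}

Let $\nu\in\cC$ and $X\sim\nu$. We denote by $\nu^+$ the shape of $X+X'$ and by $\nu^-$ the shape of $\min(X,X')$. The standard deviations of these two variables are $a(\nu,+)=\sqrt2$ and $a(\nu,-)$. For a word $s$, define $\nu^s$ by iteration, and let $A(\nu,s)$ be the product of the factors $a$ met along the way. Write $\nu_n=\nu^{(B_1,\ldots,B_n)}$.

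\begin{lemma}
\label{lemClass}
The maps $\nu\mapsto\nu^\pm$ send $\cC$ continuously into itself, and $\nu^-$ is never Gaussian. Moreover $\frac23\leq a(\nu,-)^2\leq2$. Hence, if $s$ has $i$ plus signs and $j$ minus signs,
$$A(\nu,s)\geq\underline A(s):=2^{i/2}(2/3)^{j/2}.$$
\end{lemma}
\begin{proof}
The densities $f*f$ and $2f(1-F)$ are log-concave. With $g=g_\nu$, the sum and the minimum of $g(\zeta)$ and $g(\zeta')$ are concave functions of $(\zeta,\zeta')$. Ehrhard's inequality thus gives $\nu^\pm\in\cC$. Continuity follows from the uniform tail bounds.

Let $\psi$ be the increasing function for which $\psi(\zeta)$ has the law of $\min(\zeta,\zeta')$. It is concave and not affine. The minimum of $X$ and $X'$ has the law of $g(\psi(\zeta))$. The derivative $g'(\psi)\psi'$ is a product of nonincreasing functions, one of which is not constant, so it is not a positive constant. Hence $\nu^-\neq\Gamma$.

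Let $m=\min(X,X')$ and $M=\max(X,X')$. We can write $M=g(S+V)$ and $m=g(S-V)$, where $S=(\zeta+\zeta')/2$ and $V=|\zeta-\zeta'|/2$ are independent. By concavity, $M+m$ is nondecreasing in $S$ and in $-V$, while $M-m$ is nonincreasing in both. Harris' inequality gives $\Var M-\Var m=\Cov(M+m,M-m)\leq0$. On the other hand, $\Var M+\Var m=2-2(\E M)^2$, and $0\leq\E M=\E[X(2F(X)-1)]\leq1/\sqrt3$. Therefore $\frac23\leq\Var m\leq2$.
\end{proof}

The next lemma shows that the minus steps reduce the variance by an exponential factor overall.

\begin{lemma}
\label{lemUpper}
There is $c>0$ such that, almost surely, $A(\Gamma,(B_1,\ldots,B_n))^2\leq2^{(1-c)n/2}$ for all large $n$.
\end{lemma}
\begin{proof}
Run the recursion from $\Gamma$ without standardizing. Represent the current variable as $g(\zeta)$, with $g$ concave, nondecreasing and Lipschitz, and put $\mathcal E=\E g'(\zeta)^p$ for some $p\geq2$. By the Gaussian Poincar\'e inequality, the variance is at most $\mathcal E^{2/p}$. By \eqref{eqPS}, a $+$ step multiplies $\mathcal E$ by at most $2^{p/2}$, and a $-$ step by at most $2$.

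We improve this for the pair of steps $(-,+)$. Scale $g$ so that $\mathcal E=1$. Since $g'$ is nonincreasing, $g'(z)^p\leq1/\Phi(z)$. After the $-$ step, the derivative at $\zeta$ is $r=g'(\psi(\zeta))\psi'(\zeta)$. Here $\Phi(\psi(z))\geq\Phi(z)/2$, and $\psi'\leq1$ by \eqref{eqPS}. As $\psi$ is analytic and not affine, $\psi'<1$ almost everywhere. By dominated convergence,
$$\E r^{p/4}\leq\delta_p:=\E\big[(2/\Phi(\zeta))^{1/4}\psi'(\zeta)^{p/4}\big]\longrightarrow0\qquad(p\to\infty).$$
For $x,y\geq0$, considering separately the ratios inside and outside $[\frac12,2]$ gives
$$\Big(\frac{x^2+y^2}2\Big)^{p/2}\leq\Big(\frac58\Big)^{p/2}(x^p+y^p)+x^{3p/4}y^{p/4}+x^{p/4}y^{3p/4}.$$
By \eqref{eqPS} and $\E r^p\leq2$, the value of $\mathcal E$ after the pair is at most $2^{p/2}\big(4(5/8)^{p/2}+4\delta_p\big)$. Fix $p$ so that this is at most $2^{p/2-4}$. Each pair then gains a factor $2^{-5}$ over the one-step bounds. There are $n/4+o(n)$ such pairs among $n$ signs, so $\log_2\mathcal E\leq pn/4+n/2-5n/4+o(n)$. Any $c<3/p$ works.
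\end{proof}

\subsection{The Linearized Process}

Let $\nu\in\cC$ have density $f$ and distribution function $F$. Put $a=a(\nu,-)$ and $b=\E\min(X,X')\in[-1,0]$. To first order, a perturbation $D$ of $F$ evolves by
$$(\cL_+D)(x)=2(f*D)(\sqrt2x),\qquad(\cL_-D)(x)=2\big((1-F)D\big)(ax+b).$$
For a word $s$, let $\cL_s$ be the composition of these operators along the trajectory of $\nu$.

\begin{lemma}
\label{lemLip}
Let $v$ be Lipschitz and let $f_s$ be the density of $\nu^s$. Then $\cL_s(fv)=f_sv_s$ with $\Lip(v_s)\leq\Lip(v)$. If $v$ is affine, so is $v_s$.
\end{lemma}
\begin{proof}
We have $v_-(x)=v(ax+b)/a$ and $v_+(x)=\sqrt2\,\E[v(X)\mid X+X'=\sqrt2x]$. The second formula sends the identity function to itself. Apply Efron's theorem to the nondecreasing functions $\Lip(v)x\pm v(x)$.
\end{proof}

The perturbations $f$ and $xf$ only change location and scale. We remove them with the uniformly bounded projection
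$$\Pi D=D-f\int D(t)dt-xf\int tD(t)dt.$$
Let $N(\nu,s)$ be the operator norm of $\Pi\cL_s$ for $\|\cdot\|$, where $\Pi$ is taken at $\nu^s$. By Lemma \ref{lemLip}, $\Pi\cL_s=\Pi\cL_s\Pi$. Hence $N(\nu,st)\leq N(\nu,s)N(\nu^s,t)$ for all words $s,t$.

\begin{lemma}
\label{lemBounded}
There are $\tau>0$ and a function $\Xi$ of the signs such that $\E\Xi^\tau<\infty$ and $N(\nu,(B_1,\ldots,B_n))\leq\Xi$ for all $n\geq0$ and $\nu\in\cC$.
\end{lemma}
\begin{proof}
We repeatedly move the central part of a perturbation into the class covered by Lemma \ref{lemLip}, and show that what remains decays. Let $R\geq3$ be a constant, to be chosen at the end.

\emph{Tails.} Let $s$ have length $\ell\geq1$ and put $A=A(\nu,s)$. Bounding each factor $1-F$ by $1$ gives $|\cL_sD(x)|\leq2^\ell\,\E|D(Ax-\xi)|$, where $\xi$ is a sum of $\ell$ random or constant shifts and $\|\xi\|_{10}\leq C^\ell$. Thus
$$\|\cL_sD\|\leq2^\ell A^{-11}\int|D(t)|(|t|+C^\ell)^{10}dt.$$
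In particular $\|\cL_s\|\leq C^\ell$, and
\begin{equation}
\label{eqTail}
\|\cL_sD\|\leq\big(2^\ell\underline A(s)^{-11}+C^\ell/R\big)\|D\|\qquad\text{if $D$ vanishes on }(-R,\infty).
\end{equation}

\emph{Central part.} Suppose that $s$ ends with $(+,+,-)$. Put $H=\cL_sD$, and let $f,F$ now belong to $\nu^s$. By \eqref{eqLC}, the first of these two $+$ steps makes the perturbation bounded and the second makes it Lipschitz. Hence $\sup|H|+\Lip(H)\leq C^\ell\|D\|$.

Define $x_R$ by $1-F(x_R)=2R^{-2}$. Choose a $(1+R^2)$-Lipschitz function $\chi:\R\to[0,1]$ that equals $1$ on $[-R,x_R]$ and vanishes wherever $x\leq-R-1$ or $1-F(x)\leq R^{-2}$. Every law in $\cC$ is unbounded below, so by compactness $F(-R-1)$ has a positive lower bound depending only on $R$. By \eqref{eqLC}, the function $v=\chi H/f$ satisfies
$$\Lip(v)\leq K_RC^\ell\|D\|,$$
where $K_R$ denotes a constant depending only on $R$.

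Write $H=fv+H_1+H_2$, with $H_1$ supported in $(-\infty,-R]$ and $H_2$ in $[x_R,\infty)$. Clearly $\|H_1\|\leq\|H\|$. In the final coordinates, the multiplier in the last $-$ step is $2\sqrt{1-F}$. Therefore $\|H_2\|\leq C^\ell R^{-1}\|D\|$.

\emph{Iteration.} Cut the sign sequence after each occurrence of $(+,+,-)$. This gives i.i.d.\ words $s_1,s_2,\ldots$ whose lengths $\ell_i$ have exponential tails. Start from $v=H_1=0$ and $H_2=D$. Along each word, evolve $fv$ by Lemma \ref{lemLip}, and decompose the image of $H_1+H_2$ as above. Let $r_i=\|H_1\|+R^{1/2}\|H_2\|$ after $i$ words. By \eqref{eqTail},
$$r_i\leq\Theta_ir_{i-1},\qquad\Theta_i=2^{\ell_i}\underline A(s_i)^{-11}+C^{\ell_i}R^{-1/2}.$$
The $i$-th word increases $\Lip(v)$ by at most $K_RC^{\ell_i}r_{i-1}$. Since $\|\Pi(fv)\|\leq C\Lip(v)$, at all times we have
$$N\leq\Xi:=K_R\sum_{i\geq1}C^{\ell_i}\Theta_1\cdots\Theta_{i-1}.$$
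By Wald's identity,
$$\E\ln\big(2^{\ell_1}\underline A(s_1)^{-11}\big)=\Big(\ln2-\frac{11}4\ln\frac43\Big)\E\ell_1<0.$$
Choose $\tau\in(0,1)$ so small that $\E(2^{\ell_1}\underline A(s_1)^{-11})^\tau<1$ and $\E C^{\tau\ell_1}<\infty$. Then choose $R$ so that $\E\Theta_1^\tau<1$. This gives $\E\Xi^\tau<\infty$.
\end{proof}

Runs of plus signs turn this boundedness into contraction.

\begin{lemma}
\label{lemLinear}
There is $\lambda>0$ such that, for all $\nu\in\cC$ and $T\geq1$,
$$\Prob\big[N(\nu,(B_1,\ldots,B_T))>e^{-\lambda T}\big]\leq Ce^{-cT}.$$
\end{lemma}
\begin{proof}
First let $s$ consist of $k\geq2$ plus signs, and put $m=2^k$. Let $h$ be the density of the sum of $m-1$ copies of $X/\sqrt m$. It is the convolution of two centered log-concave densities with variances in $[\frac14,1]$. By \eqref{eqLC}, the weighted total variations of $h$ and $h'$ are at most $C$. If $D=\Pi D$, then $\int D=\int tD=0$, so
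$$\cL_sD(x)=\sqrt m\int D(t)\Big[h\Big(x-\frac t{\sqrt m}\Big)-h(x)+\frac t{\sqrt m}h'(x)\Big]dt.$$
The bracket has norm at most $C(t^2/m+t^{10}/m^5)$. Hence $N(\nu,s)\leq C2^{-k/2}$.

Let $t_k$ be the first time at which $k$ consecutive plus signs have appeared. If $t_k\leq T$, split the word before and after these $k$ signs. This bounds $N$ by $C2^{-k/2}\Xi\tilde\Xi$, where $\tilde\Xi$ is computed from the signs after $t_k$ and has the law of $\Xi$. If $t_k>T$, use $N\leq\Xi$. By the Cauchy--Schwarz inequality,
$$\E N^{\tau/2}\leq C2^{-k\tau/4}+C\,\Prob[t_k>T]^{1/2}.$$
For suitable $k$ and $T$ this is at most $\frac12$, for every $\nu$. Submultiplicativity then gives $\E N^{\tau/2}\leq Ce^{-cT}$ for all $T$, and Markov's inequality concludes.
\end{proof}

\section{Convergence of the Rescaled Polarization Process}
\label{secConv}

We work with a class of recursions that contains the one for LLRs.

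\begin{definition}
Put $C_0=221$. A family $(\mu_s)$ of laws with finite moments of all orders, indexed by words, is \emph{admissible} if the following holds for every $s$ and $X\sim\mu_s$. The law $\mu_{s+}$ is that of $X+X'$. The law $\mu_{s-}$ is that of $\min(X,X')+E$, where $E$ is a function of $(X,X')$ with $\|E\|_{220}\leq C_0$. The family is \emph{exact} if $E$ is always $0$. We write $\mu_n=\mu_{(B_1,\ldots,B_n)}$.
\end{definition}

The laws of the LLRs of the channels $W^s$ form an admissible family. Indeed, \eqref{eqBox} gives $|E|\leq\ln2+(L+L')_-$, and $\Prob[L+L'<-x]\leq e^{-x}$ because $\E e^{-L}=1$.

\subsection{Local Stability}

\begin{definition}
A law $\mu$ is \emph{$\epsilon$-close} to $\nu\in\cC$ if it is the law of $\alpha+\beta X$ where, with $D=F_X-F_\nu$,
$$\beta\geq\epsilon^{-4},\qquad\E|X|^{110}\leq\epsilon^{-1},\qquad\|D\|\leq\epsilon,\qquad[dD]_{\epsilon^{-2}}\leq\epsilon^{3/4}.$$
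\end{definition}

The last condition makes the quadratic term of a convolution negligible, even for lattice laws.

\begin{lemma}
\label{lemBlock}
There are absolute constants $c_1,c_2,\epsilon_0\in(0,1)$ with the following property. Let $(\mu_s)$ be admissible, and suppose that $\mu_\emptyset$ is $\epsilon$-close to $\nu\in\cC$, where $\epsilon\leq\epsilon_0$. Put $T=\lfloor c_1\ln(1/\epsilon)\rfloor$.
\begin{enumerate}
\item For every word $s$ of length at most $T$, we have $d(\mu_s^*,\nu^s)\leq\epsilon^{1/2}$ and $\sigma(\mu_s)\geq1/\epsilon$.
\item With probability at least $1-e^{-c_2T}$, the law $\mu_T$ is $\epsilon e^{-c_2T}$-close to $\nu_T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $x\lesssim y$ for $x\leq C^Ty$. By taking $c_1$ small, we can make each of the finitely many such factors $C^T$ smaller than $\epsilon^{-1/100}$. By then taking $\epsilon_0$ small, we can make $T$ large.

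Fix the signs. Let $a_j,b_j$ be the normalizing constants of the reference trajectory, and put $A_j=a_0\cdots a_{j-1}$. We normalize $\mu_j$ with these same constants. That is, $X_0=X$, and $X_{j+1}$ has the law of
$$\frac{X_j+X_j'}{\sqrt2}\qquad\text{or}\qquad\frac{\min(X_j,X_j')+E/(\beta A_j)-b_j}{a_j}.$$
Then $\mu_j$ is a translate of the law of $\beta A_jX_j$. Up to a term of $L^{110}$ norm at most $C^j$, the variable $|A_jX_j|$ is bounded by the sum of $2^j$ copies of $|X|$. Rosenthal's inequality gives
\begin{equation}
\label{eqMom}
\E|X_j|^{110}\leq C2^jA_j^{-110}\epsilon^{-1}+C^T\lesssim\epsilon^{-1}.
\end{equation}

Let $F,f$ belong to $\nu_j$, and put
$$D_j=F_{X_j}-F,\qquad\delta_j=\|D_j\|,\qquad\Omega_j=0.99^jA_j\epsilon^{-2},\qquad\gamma_j=[dD_j]_{\Omega_j}.$$
Dividing a variable by $a_j$ multiplies frequencies by $a_j$, which accounts for the factor $A_j$ in $\Omega_j$. Define the remainder $Q_j$ by $D_{j+1}=\cL_{B_{j+1}}D_j+Q_j$. Then $\delta_{j+1}\leq C\delta_j+\|Q_j\|$.

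\emph{A plus step.} Before rescaling, the difference of the two laws is $2f*dD_j+dD_j*dD_j$. As $\int|df|\leq2$,
\begin{equation}
\label{eqGplus}
\gamma_{j+1}\leq4\delta_j+\gamma_j^2.
\end{equation}
The remainder is the distribution function of $dD_j*dD_j$. On $|x|\leq\epsilon^{-1/44}$ we estimate it by \eqref{eqS2}. Outside this interval its absolute value is $\lesssim\epsilon^{-1}|x|^{-110}$, by \eqref{eqMom}. Therefore
$$\|Q_j\|\lesssim\epsilon^{-1/4}(\gamma_j^2+\epsilon^2)+\epsilon^{5/4}.$$

\emph{A minus step.} The function $F_{X_j}$ is nondecreasing and $F$ is $1$-Lipschitz. So if $|D_j(x)|=t$, then $|D_j|\geq t/2$ on an interval of length $t/2$. By \eqref{eqS2},
$$\sup|D_j|\leq2\gamma_j+C\Omega_j^{-1/2}.$$
If we leave out $E$ and the rescaling, the new perturbation is $2(1-F)D_j-D_j^2$. Its derivative is $2(1-F)dD_j$ plus a measure of total variation at most $6\sup|D_j|$. The first term is handled by \eqref{eqS3}.

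To restore $E$, note that $\|F_Y-F_{Y+V}\|\leq\E[|V|(1+|Y|+|V|)^{10}]$ for any two variables $Y,V$. With $V=E/(\beta A_j)$, this is $\lesssim\epsilon^3$ by \eqref{eqMom} and the Cauchy--Schwarz inequality. By \eqref{eqS1}, the effect on the seminorm is $\lesssim\epsilon$. Altogether,
\begin{equation}
\label{eqGminus}
\gamma_{j+1}\leq C\gamma_j+C^T\epsilon,\qquad\|Q_j\|\lesssim(\gamma_j+\epsilon)\delta_j+\epsilon^3.
\end{equation}

\emph{The whole word.} As long as $\gamma_j\leq\epsilon^{0.7}$ and $\delta_j\leq\epsilon^{0.9}$, we have $\|Q_j\|\lesssim\epsilon^{1.15}$. The recursions then give $\delta_{j+1}\lesssim\epsilon$ and $\gamma_{j+1}\lesssim\epsilon^{3/4}$, which renew the two assumptions. So these bounds hold up to time $T$. In particular, the mean and variance of $X_j$ differ from $0$ and $1$ by $\lesssim\epsilon$. This proves 1).

By Lemmas \ref{lemClass} and \ref{lemLinear} and Hoeffding's inequality, the following holds outside an event of probability $Ce^{-cT}$: the word contains a plus sign, $N\leq e^{-\lambda T}$, and $A_T\geq e^{0.06T}$. Here we used $\frac14\ln\frac43>0.07$. For such a word, \eqref{eqGplus} and \eqref{eqGminus} give $\gamma_T\lesssim\epsilon$, and summing the propagated remainders gives
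$$\|\Pi D_T\|\leq e^{-\lambda T}\epsilon+C^T\epsilon^{1.15}.$$

It remains to adjust location and scale. Write $D_T=\Pi D_T+(p_0+p_1x)f$, where $|p_0|,|p_1|\lesssim\epsilon$, and put $\tilde F(x)=F(x+p_0+p_1x)$. By \eqref{eqLC},
$$\|\tilde F-F-(p_0+p_1x)f\|\lesssim\epsilon^2,\qquad\|d\tilde F-dF\|_\TV\lesssim\epsilon.$$
So $\tilde X=(1+p_1)X_T+p_0$ and $\tilde D=F_{\tilde X}-F$ satisfy
$$\|\tilde D\|\leq2e^{-\lambda T}\epsilon+C^T\epsilon^{1.15},\qquad[d\tilde D]_{\Omega_T/2}\lesssim\epsilon.$$
Moreover $\Omega_T\geq e^{0.049T}\epsilon^{-2}$, the new scale is at least $\frac12e^{0.06T}\epsilon^{-4}$, and \eqref{eqMom} gives $\E|\tilde X|^{110}\leq\epsilon^{-1}$. This proves 2) for any sufficiently small $c_2\leq\min(\lambda/2,0.01)$.
\end{proof}

\begin{lemma}
\label{lemEntry}
There is an absolute constant $c_3>0$ such that, for all $K,\delta>0$, some integer $k$ has the following property. Let $(\mu_s)$ be admissible and let $\nu\in\cC$. Suppose that $X\sim\mu_\emptyset$ has standard deviation $\sigma\geq1$ and $\|X-\E X\|_{110}\leq K\sigma$. Given that $B_1=\cdots=B_k=+$, with probability at least $1-\delta$ we have
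$$d(\mu_n^*,\nu_n)\leq\delta e^{-c_3(n-k)}\quad\text{and}\quad\sigma(\mu_n)\geq e^{c_3(n-k)}\qquad\text{for all }n\geq k.$$
\end{lemma}
\begin{proof}
Fix a small $\epsilon$. By Rosenthal's inequality, the $110$-th moment of $\mu_k^*$ is at most an absolute constant when $k$ is large. By the Berry--Esseen theorem, $\mu_k^*$ and $\nu_k$ tend to $\Gamma$, uniformly over the allowed initial laws. Thus $d(\mu_k^*,\nu_k)\to0$ uniformly. Since $\sigma(\mu_k)\geq2^{k/2}$, inequality \eqref{eqS1} shows that $\mu_k$ is $\epsilon$-close to $\nu_k$ for large $k$.

Apply Lemma \ref{lemBlock} repeatedly, with $\epsilon_1=\epsilon$, $T_i=\lfloor c_1\ln(1/\epsilon_i)\rfloor$ and $\epsilon_{i+1}=\epsilon_ie^{-c_2T_i}$. The $T_i$ grow geometrically, so the total failure probability $\sum_ie^{-c_2T_i}$ tends to $0$ with $\epsilon$. If $n$ lies in the $i$-th block, then $\epsilon_i^2\leq\epsilon_{i+1}\leq\epsilon e^{-c_2(n-k)}$. The claim follows with $c_3=c_2/4$.
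\end{proof}

\subsection{Reaching the Stable Region}

Lemma \ref{lemEntry} does not apply when the high moments are dominated by rare large values. We show that this cannot last unless the variance stays small. The reason is that rare low values double in frequency at every step, whereas rare high values are removed by a minimum.

\begin{lemma}
\label{lemRegular}
There is an absolute constant $K$ with the following property. Call a time $n$ \emph{regular} if $X\sim\mu_n$ satisfies $\sigma(\mu_n)\geq1$ and $\|X-\E X\|_{110}\leq K\sigma(\mu_n)$. For every admissible family, almost surely, there are infinitely many regular times or $\sigma(\mu_n)=O(n^{10})$.
\end{lemma}
\begin{proof}
Let $P=110$. For a centered variable $Y$ from the family, put
$$\sigma=\|Y\|_2,\quad m=\|Y\|_P,\quad M=\|Y\|_{2P},\quad u=\|Y_-\|_P,\quad v=\|Y_+\|_P,\quad\theta=(\sigma/m)^{1/(2P)}.$$
A hat will denote an updated value. Of $Y$ and $Y'$, let $Y^{\rm b}$ be the one of larger modulus and $Y^{\rm s}$ the other. For $r\in\{P,2P\}$, we have $\E|Y^{\rm s}|^r\leq\E|Y|^{r-1}\E|Y'|$, and hence $\|Y^{\rm s}\|_r\leq\theta\|Y\|_r$. Moreover,
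$$\E(Y^{\rm b}_\pm)^r+\E(Y^{\rm s}_\pm)^r=2\E Y_\pm^r,\qquad Y+Y'=Y^{\rm b}+Y^{\rm s},\qquad|\min(Y,Y')+Y^{\rm b}_-|\leq|Y^{\rm s}|.$$
A plus step therefore gives
$$|\hat u-2^{1/P}u|\leq2\theta m,\qquad m\leq\hat m\leq(2^{1/P}+\theta)m,\qquad\hat M\leq(2^{1/(2P)}+\theta)M.$$
A minus step moves the mean by at most $2\sigma+C_0$, so it gives
$$|\hat u-2^{1/P}u|\leq4\theta m+2C_0,\qquad\hat v\leq4\theta m+2C_0,\qquad\hat M\leq(2^{1/(2P)}+3\theta)M+2C_0.$$

Let $\eta>0$ be a small absolute constant and put $K=C_0\eta^{-2P}$. Suppose that no late time is regular. At each late time with $m\geq K$, we then have $\theta\leq\eta$ and $C_0\leq\eta m$.

Cut the signs into blocks, each made of $k\geq0$ plus signs followed by one minus sign, and put $\Lambda=2^{(k+1)/P}$. Consider a late block that starts with $m\geq K$. Along its plus steps, $\sigma/m$ grows by a factor of at least $1.3$ per step, while $\theta$ stays below $\eta$. So the values of $\theta$ in the block sum to at most $C\eta$, whatever $k$ is. Over the whole block we obtain
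\begin{equation}
\label{eqSparse}
|\hat u-\Lambda u|\leq C\eta\Lambda m,\qquad\hat v\leq C\eta\Lambda m,\qquad\hat M\leq\Lambda^{2/3}M.
\end{equation}

Suppose that a late block starts with $u\geq\max(m/4,K)$. For small $\eta$, \eqref{eqSparse} gives $\hat u\geq\Lambda^{3/4}u$ and $\hat v\leq\hat u$. The same condition then holds at the start of every later block, and $u/M\to\infty$. This contradicts $u\leq M$.

Hence every late block that starts with $m\geq4K$ has $u<m/4$. For such a block, \eqref{eqSparse} gives $\hat m\leq\hat u+\hat v\leq\Lambda m/2$. A block that starts with $m<4K$ ends with $\hat m\leq C2^k$. Thus, for all late blocks $i$,
$$m_{i+1}\leq\tfrac12\Lambda_im_i+C2^{k_i}.$$
The $k_i$ are i.i.d.\ with $\Prob[k_i=k]=2^{-k-1}$, so $\E(\Lambda_i/2)^{1/4}<1$ and $\E2^{k_i/4}<\infty$. Start the corresponding recursion with equality at any fixed index and integer value. Its solution has bounded moments of order $1/4$, so it is almost surely $O(i^8)$ by the Borel--Cantelli lemma. Inside block $i$, the plus steps multiply $m$ by at most $2^{k_i}$, which is almost surely $O(i^2)$. Therefore $\sigma(\mu_n)=O(n^{10})$.
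\end{proof}

\begin{proposition}
\label{propSync}
Let $(\mu_s)$ be admissible and let $\nu\in\cC$. Almost surely, either $\sigma(\mu_n)=O(n^{10})$, or else $\sigma(\mu_n)\to\infty$ and $d(\mu_n^*,\nu_n)\leq e^{-c_3n/2}$ for all large $n$.
\end{proposition}
\begin{proof}
Let $\mathcal S$ be the second event. Apply Lemma \ref{lemEntry} with $\delta=\frac12$ and with $K$ from Lemma \ref{lemRegular}. At each regular time $n$, it gives $\Prob[\mathcal S\mid B_1,\ldots,B_n]\geq2^{-k-1}$. By L\'evy's zero-one law, these conditional probabilities converge almost surely to the indicator of $\mathcal S$. So $\mathcal S$ occurs almost surely when there are infinitely many regular times.
\end{proof}

We can now identify the limit law and the exponent.

\begin{proposition}
\label{propLimit}
The following statements hold.
\begin{enumerate}
\item $d(\nu_n,\tilde\nu_n)\to0$ in probability, uniformly over $\nu,\tilde\nu\in\cC$.
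\item $\Gamma_n=\Gamma^{(B_1,\ldots,B_n)}$ converges in distribution to a random element $\Gamma_\infty$ of $\cC$ that is almost surely not Gaussian.
\item There is a constant $\kappa\in[\log_2\frac43,1)$ such that, for every admissible family, almost surely, either $\sigma(\mu_n)=O(n^{10})$ or $\sigma(\mu_n)^2=2^{\kappa n/2+o(n)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The laws in $\cC$ have uniformly bounded moments. For 1), wait for the first $k$ consecutive plus signs, and apply Lemma \ref{lemEntry} to the exact family that starts from the value of $\tilde\nu_n$ just before them.

Extend the signs to all integer indices. By 1), the sequence $\Gamma^{(B_{-j},\ldots,B_n)}$ is Cauchy in probability as $j\to\infty$. Call its limit $\pi_n$. By continuity, $\pi_{n+1}=\pi_n^{B_{n+1}}$. The laws $\Gamma_n$ converge in distribution to $\Gamma_\infty:=\pi_0$. Almost surely, $\pi_0$ arises from some $\pi_{-j}^-$ by finitely many plus steps. It is therefore not Gaussian, by Lemma \ref{lemClass} and Cram\'er's decomposition theorem. This proves 2).

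The sequence $(\pi_n,B_{n+1})$ is a factor of an i.i.d.\ sequence, so it is stationary and ergodic. Define
$$\kappa=4\,\E\log_2a(\pi_0,B_1).$$
Condition on $\pi_0$, which is independent of $B_1,B_2,\ldots$, and apply Proposition \ref{propSync} with $\nu=\pi_0$. Unless $\sigma(\mu_n)=O(n^{10})$, we get $d(\mu_n^*,\pi_n)\to0$ and $\sigma(\mu_n)\to\infty$. Taking the minimum of two copies at most doubles $d$, and $E/\sigma(\mu_n)\to0$ in $L^2$. Hence $\sigma(\mu_{n+1})/\sigma(\mu_n)-a(\pi_n,B_{n+1})\to0$. The ergodic theorem now gives the growth rate in 3).

Lemma \ref{lemClass} gives $\kappa\geq\log_2\frac43$. It also shows that the variance of the exact family started from $\Gamma$ grows exponentially. The growth rate in 3) thus applies to this family, and Lemma \ref{lemUpper} gives $\kappa<1$.
\end{proof}

\subsection{The Main Theorems}

It remains to exclude polynomially bounded variance. We adapt the first-order variance bound of Wehr and Aizenman \cite{WA} and of Newman and Piza \cite{NP}.

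\begin{lemma}
\label{lemStrong}
Almost surely on $\cG$, $\Var L_n$ is not bounded by a polynomial in $n$.
\end{lemma}
\begin{proof}
\emph{A crude lower bound.} Put $q_n=\inf_x\E\min(1,|L_n-x|)$. On $\cG$ we have $q_n>0$ for large $n$, because a constant LLR must be $0$. A plus step does not decrease $q_n$.

Consider a late minus step, and write $L=L_n$. Any median $t$ of $L$ is at least $3$, since $Z(W_n)\to0$. For $y\geq t$, the derivative
$$\frac{\partial}{\partial x}(x\boxplus y)=\frac1{1+e^{x-y}}-\frac1{1+e^{x+y}}$$
is nonnegative, and it is at least $\frac14$ on $[t-1,t+1]$. Given $L$, with probability at least $\frac14$ we have $L''\geq t$ and $t$ lies between $L$ and $L'$. In that case $|L\boxplus L''-L'\boxplus L''|\geq\frac14\min(1,|L-t|)$. By the triangle inequality, $q_{n+1}\geq q_n/32$. Hence $q_n\geq64^{-n}$ for large $n$.

\emph{Projection on one input.} Let $\mathcal U$ be the set of functions $u$ such that $0<u'\leq1$, $u'$ is nonincreasing, and $e^xu'(x)$ is nondecreasing. Such a $u'$ is $1$-Lipschitz. The set $\mathcal U$ is closed under translations and averages. It is also closed under $u\mapsto u(\cdot\oplus y)$, because $\frac\partial{\partial x}(x\oplus y)=e^{x\oplus y-x}$.

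Fix $n$ and let $u_{n^3}(x)=x$. For $j=n^3-1,\ldots,n$, define $u_j\in\mathcal U$ by
$$u_j(x)=\begin{cases}\E\,u_{j+1}(x+L_j)&\text{if }B_{j+1}=+,\\ \E\,u_{j+1}(x\oplus L_j)&\text{if }B_{j+1}=-.\end{cases}$$
Let $\alpha_j=\E u_j'(L_j)$ and let $s_j$ be the standard deviation of $u_j(L_j)$. Since $\ln(1+y)\leq4y^{1/4}$, the variables $L_j\boxplus L_j'$ and $L_j\oplus L_j'$ differ by at most $e_j=4Z(W_j)$ in $L^2$.

At a plus step, $\alpha_j=\alpha_{j+1}$. The two partial derivatives of $\oplus$ sum to $1$, so by symmetry $\alpha_j\geq(\alpha_{j+1}-e_j)/2$ at a minus step. Every symmetric function $h$ satisfies $\Var h(L,L')\geq2\Var\E[h(L,L')\mid L]$. Hence $s_{j+1}\geq\sqrt2s_j-e_j$ at both kinds of steps. Finally, every $u\in\mathcal U$ satisfies $|u(x)-u(y)|\geq cu'(x)\min(1,|x-y|)$, which gives $s_n\geq c\alpha_nq_n$.

Let $J$ be the number of minus signs among $B_{n+1},\ldots,B_{n^3}$, and put $\Delta_n=n^3-n-2J$. By Lemma \ref{lemMean}, $\sum_{j\geq n}e_j\leq\exp(-2^{n/3})$ for large $n$, which is negligible compared with $q_n2^{-J}$. Therefore
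$$\sqrt{\Var L_{n^3}}\geq2^{(n^3-n)/2}\Big(cq_n2^{-J}-2\sum_{j\geq n}e_j\Big)\geq c\,64^{-n}2^{\Delta_n/2}.$$
Along $n=2^{3^i}$, the events $\{\Delta_n\geq n^{5/4}\}$ are independent and their probabilities tend to $\frac12$. Almost surely, infinitely many of them occur.
\end{proof}

\begin{theorem}
\label{theMain}
There are absolute constants $c>0$ and $\kappa\in[\log_2\frac43,1)$ with the following property. Let $W$ be a binary-input channel whose LLR has finite moments of all orders, and let $\mu_n$ be the law of the LLR $L_n$ of $W_n$. Almost surely on the event $\cG$ that $W_n$ tends to the perfect channel,
$$d\big(\mu_n^*,\Gamma^{(B_1,\ldots,B_n)}\big)\leq e^{-cn}\quad\text{for all large }n,\qquad\text{and}\qquad\Var L_n=(\E L_n)^{\kappa+o(1)}.$$
If $I(W)>0$, then conditionally on $\cG$ the shape $\mu_n^*$ converges in distribution to $\Gamma_\infty$. The distribution of $\Gamma_\infty$ does not depend on $W$, and $\Gamma_\infty$ is almost surely not Gaussian.
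\end{theorem}
\begin{proof}
Lemma \ref{lemStrong} excludes the first alternative in Proposition \ref{propSync} and in part 3) of Proposition \ref{propLimit}. Together with Lemma \ref{lemMean}, this gives the almost sure statements.

Let $j=\lfloor n/2\rfloor$. By part 1) of Proposition \ref{propLimit}, the distance from $\Gamma_n$ to $\Gamma^{(B_{j+1},\ldots,B_n)}$ tends to $0$ in probability. The latter law is independent of $B_1,\ldots,B_j$, while $\Prob[\cG\mid B_1,\ldots,B_j]$ tends to the indicator of $\cG$. So conditioning on $\cG$ does not change the limit in distribution.
\end{proof}

The theorem gives a second-order formula for decoding a good synthetic channel when erasures are allowed.

\begin{corollary}
Let $W$ be as in Theorem \ref{theMain} and fix $\epsilon\in(0,1)$. Let $P_n(\epsilon)$ be the least probability of an undetected error for one use of $W_n$ with uniform input, among the decoders that declare an erasure with probability at most $\epsilon$. Almost surely on $\cG$,
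$$-\ln P_n(\epsilon)=\E L_n+\sqrt{\Var L_n}\,\big(F_{\Gamma_n}^{-1}(\epsilon)+o(1)\big).$$
\end{corollary}
\begin{proof}
Given the output, the best guess is wrong with probability $1/(1+e^{|L_n|})$. Fix $\delta>0$ and put $t_\pm=\E L_n+\sqrt{\Var L_n}(F_{\Gamma_n}^{-1}(\epsilon)\pm\delta)$. Both thresholds tend to infinity. By Theorem \ref{theMain} and \eqref{eqLC}, there is $\delta'>0$ such that $\Prob[|L_n|<t_-]\leq\epsilon$ and $\Prob[|L_n|\leq t_+]\geq\epsilon+\delta'$ for large $n$.

Erasing when $|L_n|<t_-$ gives $P_n(\epsilon)\leq e^{-t_-}$. Every allowed decoder makes a decision on a part of $\{|L_n|\leq t_+\}$ of probability at least $\delta'$, so $P_n(\epsilon)\geq\delta'/(1+e^{t_+})$. Since $\Var L_n\to\infty$ and $\delta$ is arbitrary, the formula follows.
\end{proof}

We finally turn to polymers. Let $H_0$ be a single edge. Build $H_n$ from two copies of $H_{n-1}$, joined in series if $B_n=+$ and in parallel if $B_n=-$. Give the edges i.i.d.\ weights $w_e$. For an inverse temperature $\beta\in(0,\infty)$, put
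$$\mathcal F_n=-\ln\sum_{\text{paths}}\exp\Big(-\beta\sum_{e\in\text{path}}w_e\Big),$$
where the sum runs over the directed paths between the two ends of $H_n$.

\begin{theorem}
\label{thePolymer}
Suppose that the weights are not constant and have finite moments of all orders, and let $\beta\in(0,\infty)$. For almost every sign sequence, the shape of $\mathcal F_n$ is within $d$-distance $e^{-cn}$ of $\Gamma^{(B_1,\ldots,B_n)}$ for all large $n$, and $\Var\mathcal F_n=2^{\kappa n/2+o(n)}$. The constants $c$ and $\kappa$ are those of Theorem \ref{theMain}.
\end{theorem}
\begin{proof}
The variable $\mathcal F_n$ evolves by $+$ and $\oplus$, and $|x\oplus y-\min(x,y)|\leq\ln2$. Its laws thus form an admissible family. The proof of Lemma \ref{lemStrong} applies to almost every sign sequence, with $\oplus$ in place of $\boxplus$. Indeed, now $q_0>0$ and $e_j=0$, and the bound on the derivative holds for every value of the median. Apply Propositions \ref{propSync} and \ref{propLimit}.
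\end{proof}

\section{Discussion}

Convergence of the Blackwell measure gives the limit of every continuous channel functional \cite{Nasser}. Theorem \ref{theMain} plays this role at the scale of the fluctuations. On good branches, every $d$-continuous functional of the shape of the LLR, such as its skewness or kurtosis, is asymptotically a function of the signs alone.

The theorem describes the central part of the law. The error probability without erasures depends on the far lower tail, so our results do not measure the performance of codes designed by Gaussian approximation. We have not treated branches that lead to the useless channel, channels whose LLR can be infinite (such as the erasure channel), or larger input alphabets. The proof uses long runs of plus signs, so it does not cover periodic sign sequences such as the one that defines the diamond lattice. The exact value of $\kappa$ is not determined here.

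\begin{thebibliography}{99}

\bibitem{Arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{Nasser} R. Nasser, ``On the convergence of the polarization process in the noisiness/weak-$\ast$ topology,'' arXiv:1810.10821, 2018.

\bibitem{ArikanTelatar} E. Ar{\i}kan and E. Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009.

\bibitem{HMTU} S. H. Hassani, R. Mori, T. Tanaka, and R. Urbanke, ``Rate-dependent analysis of the asymptotic behavior of channel polarization,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.

\bibitem{MoriTanaka} R. Mori and T. Tanaka, ``Performance of polar codes with the construction using density evolution,'' \emph{IEEE Commun. Lett.}, vol. 13, 2009.

\bibitem{Xu} D. Xu, M. Wiese, and H. Boche, ``Complex analysis of channel polarization on discrete BMS channels,'' arXiv:2605.03805, 2026.

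\bibitem{Chung} S.-Y. Chung, T. Richardson, and R. Urbanke, ``Analysis of sum-product decoding of low-density parity-check codes using a Gaussian approximation,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.

\bibitem{Trifonov} P. Trifonov, ``Efficient design and decoding of polar codes,'' \emph{IEEE Trans. Commun.}, vol. 60, 2012.

\bibitem{Kann} T. Kann, S. Kudekar, and M. R. Bloch, ``An SCL-aware design of PAC codes,'' arXiv:2610.40512, 2026.

\bibitem{Dai} J. Dai, K. Niu, Z. Si, C. Dong, and J. Lin, ``Does Gaussian approximation work well for the long-length polar code construction?'' \emph{IEEE Access}, vol. 5, 2017.

\bibitem{DG} B. Derrida and R. B. Griffiths, ``Directed polymers on disordered hierarchical lattices,'' \emph{Europhys. Lett.}, vol. 8, 1989.

\bibitem{CD} J. Cook and B. Derrida, ``Polymers on disordered hierarchical lattices: A nonlinear combination of random variables,'' \emph{J. Stat. Phys.}, vol. 57, 1989.

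\bibitem{LM} H. Lacoin and G. Moreno, ``Directed polymers on hierarchical lattices with site disorder,'' \emph{Stochastic Process. Appl.}, vol. 120, 2010.

\bibitem{ACK} T. Alberts, J. Clark, and S. Koci\'c, ``The intermediate disorder regime for a directed polymer model on a hierarchical lattice,'' \emph{Stochastic Process. Appl.}, vol. 127, 2017.

\bibitem{WW} J. Wehr and J. M. Woo, ``Central limit theorems for nonlinear hierarchical sequences of random variables,'' \emph{J. Stat. Phys.}, vol. 104, 2001.

\bibitem{Sinai} Ya. G. Sinai, \emph{Probability Theory: An Introductory Course}. Springer, 1992.

\bibitem{Efron} B. Efron, ``Increasing properties of P\'olya frequency functions,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.

\bibitem{Rosenthal} H. P. Rosenthal, ``On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables,'' \emph{Israel J. Math.}, vol. 8, 1970.

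\bibitem{SW} A. Saumard and J. A. Wellner, ``Log-concavity and strong log-concavity: A review,'' \emph{Stat. Surv.}, vol. 8, 2014.

\bibitem{LV} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol. 30, 2007.

\bibitem{Bobkov} S. Bobkov, ``Extremal properties of half-spaces for log-concave distributions,'' \emph{Ann. Probab.}, vol. 24, 1996.

\bibitem{Ehrhard83} A. Ehrhard, ``Sym\'etrisation dans l'espace de Gauss,'' \emph{Math. Scand.}, vol. 53, 1983.

\bibitem{Ehrhard84} A. Ehrhard, ``In\'egalit\'es isop\'erim\'etriques et int\'egrales de Dirichlet gaussiennes,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol. 17, 1984.

\bibitem{WA} J. Wehr and M. Aizenman, ``Fluctuations of extensive functions of quenched random couplings,'' \emph{J. Stat. Phys.}, vol. 60, 1990.

\bibitem{NP} C. M. Newman and M. S. T. Piza, ``Divergence of shape fluctuations in two dimensions,'' \emph{Ann. Probab.}, vol. 23, 1995.

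\end{thebibliography}

\end{document}
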